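# Stochastic Maximum Coverage Is PSPACE-Hard Beyond 1 − 1/e

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the complexity of approximating the optimal adaptive policy for stochastic submodular maximization with independent elements and a cardinality constraint. A greedy policy is known to achieve the ratio $1-\frac1e$. We prove that every larger constant is PSPACE-hard, even for explicitly listed coverage instances. It is also PSPACE-hard to decide whether the adaptivity gap of an instance is close to $1$ or close to its largest possible value $\frac{e}{e-1}$.

## 1 Introduction

In stochastic submodular maximization, a policy selects $k$ out of $n$ independent random variables and learns the outcome of each as soon as it is selected. Its reward is $f(x)$, where $x$ lists the selected outcomes and is zero elsewhere. The function $f:[0,1]^n\to\mathbb R_+$ is monotone and satisfies

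$$f(x\vee y)+f(x\wedge y)\le f(x)+f(y).$$

The basic example is coverage. We place $k$ sensors, each of which turns out to have a random range, and we count the points that are in range of some sensor.

Asadpour, Nazerzadeh and Saberi [2] introduced this model in order to understand the benefit of reacting to outcomes. They showed that the adaptive greedy policy obtains a $1-\frac1e$ fraction of the adaptive optimum, and that some fixed set of $k$ elements does so too. They also noted that the ratio is computationally optimal, by Feige's theorem on deterministic maximum coverage [10].

That lower bound involves neither randomness nor adaptivity. An optimal deterministic cover is a short list, and an integer programming oracle finds it. An optimal policy, however, is a decision tree that may have exponential size. Could such an oracle be used to run a nearly optimal policy? Does a nearly optimal policy at least have a short description, if we allow unlimited time to find it? Can we recognize the instances on which adaptivity is worth having? We answer all three questions in the negative, under standard assumptions and with optimal constants.

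**Our Results:** Our main result, Theorem 5 in Section 4, maps a quantified Boolean formula to an explicit instance of stochastic maximum $k$-cover with the following properties. The best non-adaptive policy covers a $1-\frac1e\pm\epsilon$ fraction of the points. If the formula is true, an adaptive policy covers a $1-\epsilon$ fraction. If it is false, no policy covers more than a $1-\frac1e+\epsilon$ fraction.

The problem therefore passes from polynomial time to PSPACE-complete exactly at the greedy ratio. An NP oracle does not improve this ratio unless the polynomial hierarchy collapses. Policies represented by polynomial-size circuits, however they are found, do not improve it unless PSPACE = MA (Corollary 6).

The main obstacle is that the problem has no order of play. Every element is available at all times and no outcome affects another, so a policy can look at the coins of an interactive proof before choosing its messages. In Section 3 we overcome this by running many interactive proofs on the same elements, at widely separated probabilities. An element that is used to cheat in one proof is worthless in all subsequent ones. In Section 4 we turn this into a coverage instance with the tight gap.

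Each element in our instances has a constant number of nested outcomes, where the constant depends on $\epsilon$. We leave open the case in which each element is either one fixed set or empty.

### 1.1 Related Work

We first discuss the problem itself, and then hardness results for other stochastic problems.

Asadpour and Nazerzadeh [1] proved that the worst-case adaptivity gap is exactly $\frac e{e-1}$, also under matroid constraints. Hellerstein et al. [12] treat coverage with outcomes that need not be nested. Golovin and Krause [11] extend the greedy guarantee to adaptive submodular objectives, and prove hardness beyond NP when that property is dropped. For the problem of [2], the strongest computational hardness we know of is the NP-hardness inherited from [10].

PSPACE-hardness for decisions under uncertainty goes back to Papadimitriou [16]. Dean et al. [5] prove it for exact questions about stochastic knapsack policies. Condon et al. [4] show that stochastic satisfiability is PSPACE-hard to approximate within some constant, and Papadimitriou et al. [17] transfer this to online matching. These two inapproximability results use a prescribed order of moves and do not locate a threshold. The difficulty of working without such structure is stressed by Moseley et al. [14] and by Teng and Yang [21], who obtain #P-hardness and NP-hardness results for scheduling and online selection problems.

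We borrow several tools. Lemma 1 extends Feige's partition systems to forests. Lemma 2 is a variant of the protocol for IP = PSPACE [13, 19, 20], made tolerant of corrupted coins in the spirit of [4]. Lemma 7 is a form of decodable PCP [8, 15], which we derive from PCPs of proximity [3, 6, 9] and Rao's concentration bound [18]. The use of many layers of label cover is inspired by Dinur et al. [7].

## 2 Problem Definition

Write $[n]=\{1,\dots,n\}$. An instance of *stochastic maximum $k$-cover* consists of a finite set $G$ of points, a budget $k$, and $n$ elements. Element $i$ has an outcome $X_i\in\{0,\dots,D\}$ and sets

$$\emptyset=C_i(0)\subseteq C_i(1)\subseteq\dots\subseteq C_i(D)\subseteq G.$$

The outcomes are independent. The sets and the rational probabilities are listed in the input. Choosing $i$ reveals $X_i$ and covers $C_i(X_i)$. As in [2], an element can be chosen only once.

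This is a special case of the model of [2]. Scale the outcomes by $1/D$ and take $f(x)=|\bigcup_iC_i(\lfloor Dx_i\rfloor)|$, which is monotone and submodular because the sets are nested.

An *adaptive policy* chooses at most $k$ elements, each in light of the earlier outcomes. A *non-adaptive policy* chooses a fixed set of at most $k$ elements. The *value* of a policy is the expected fraction of $G$ that it covers. The *adaptivity gap* of an instance is its best adaptive value divided by its best non-adaptive value.

### 2.1 An Example: Covering with a Forest

The following set system rewards choices that lie on a common path. Take a rooted forest with node set $V$, in which roots have depth $1$ and all depths are at most $d$, where $d\ge3$. Mark each node of depth $j$ independently with probability $1/(d-j+1)$. Let $E_\nu$ be the event that node $\nu$ is marked and none of its proper ancestors is. The marks can be generated from a uniform point of $[d!]^V$, so we regard $E_\nu$ as a subset of $[d!]^V$. A *chain* is a set of nodes on one path from a root.

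**Lemma 1.** *Every $E_\nu$ has measure $1/d$, and the sets along a chain are disjoint. If $S\subseteq V$ contains no chain of three nodes, then $\bigcup_{\nu\in S}E_\nu$ has measure at most $1-(1-\frac1{d-1})^{|S|}$.*

*Proof.* The measure of $E_\nu$ is a telescoping product, and disjointness holds by definition.

For the last claim, order $S$ by depth. Fix $\nu\in S$ of depth $j$, and let $F$ be the event that $E_{\nu'}$ fails for all earlier $\nu'\in S$. It suffices to prove $\Pr[F\cap E_\nu]\le\Pr[F]/(d-1)$.

Condition on all marks off the path from the root to $\nu$. Let $Z$ be the depth of the first mark on this path, with $Z=\infty$ if there is none. For an earlier node $\nu'$ off the path, $E_{\nu'}$ is now either impossible or of the form $\{Z>i\}$ with $i<j$. If the second case occurs for some $\nu'$, then $F$ excludes $E_\nu=\{Z=j\}$. Otherwise $F$ fails only when $Z$ is the depth of a proper ancestor of $\nu$ in $S$. There is at most one such ancestor, so $F$ has conditional probability at least $(d-1)/d$, while $E_\nu$ has conditional probability $1/d$. ∎

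Thus $d$ nodes on a path cover everything, whereas $d$ nodes with no three on a path cover at most about $1-\frac1e$.

## 3 Interactive Proofs Without an Order of Play

In this section we construct a selection problem, called a *phase*, whose value is close to $1$ for true formulas and close to $0$ for false ones. Its objective is not yet a coverage function. Throughout, $\psi$ is a quantified Boolean formula of length $N$ with a CNF matrix and $m<N$ variables.

We begin with a protocol that tolerates many bad rounds. A *transcript* has $T$ rounds. Each consists of a prover message followed by $\Lambda$ *challenges* from a field $\mathbb F$. The *history* $h_t$ is the transcript up to and including the message of round $t$, written in a fixed format and padded to the length of a full transcript.

**Lemma 2.** *Let $\mathbb F$ be a finite field of characteristic two with $|\mathbb F|\ge2N^2T\Lambda$. There is an acceptance test for transcripts, with transcript length and running time polynomial in $N,T,\Lambda,\log|\mathbb F|$, such that:*

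*(a) If $\psi$ is true, the prover can choose each message from the earlier challenges so that the transcript is always accepted.*

*(b) If $\psi$ is false, there are sets $\mathrm{Bad}(t,h)\subseteq\mathbb F$ of size at most $4N^5T\Lambda$ with the following property. In every accepted transcript, for all but at most $N^2$ rounds $t$, all challenges of round $t$ lie in $\mathrm{Bad}(t,h_t)$.*

*Proof.* Let $Q_0$ be the usual arithmetization of the matrix. For each quantifier, from the innermost outwards, first linearize each of the $m$ variables by

$$Q\mapsto(1-y_a)Q|_{y_a=0}+y_aQ|_{y_a=1}.$$

Then eliminate the quantified variable by $Q\mapsto Q|_0Q|_1$ for $\forall$, or $Q\mapsto1-(1-Q|_0)(1-Q|_1)$ for $\exists$. This gives polynomials $Q_0,\dots,Q_R$ on $\mathbb F^m$ of degree at most $2N$, with $R\le N^2$. The polynomial $Q_R$ is the truth value of $\psi$. Each $Q_i(y)$ with $i\ge1$ is given by an explicit rule from the values of $Q_{i-1}$ at two points.

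A *claim of rank $i$* asserts the value of $Q_i$ at a point. We start with the claim $Q_R(0)=1$ and never discard a claim. In round $t$, the rules for the current claims of positive rank refer to at most $2N^2T\Lambda$ points. Let $\kappa_t:\mathbb F\to\mathbb F^m$ be a canonical interpolating curve through these points.

The prover sends univariate polynomials $g_0,\dots,g_{R-1}$ of degree at most $4N^3T\Lambda$. The test checks that $g_0=Q_0\circ\kappa_t$. It also checks that each claim of rank $i\ge1$ follows from its rule when $g_{i-1}$ stands in for $Q_{i-1}\circ\kappa_t$. For each challenge $r$ of the round and each $i<R$, we then add the claim $Q_i(\kappa_t(r))=g_i(r)$.

For (a), the prover sends $g_i=Q_i\circ\kappa_t$. For (b), let $\mathrm{Bad}(t,h)$ consist of the roots of those differences $g_i-Q_i\circ\kappa_t$ that are nonzero, and let it be empty if $h$ is malformed. In an accepted transcript the initial claim is false, and every claim of rank $0$ is true. Let $i$ be the least rank of a false claim before round $t$. The checks force $g_{i-1}\ne Q_{i-1}\circ\kappa_t$, so any challenge outside $\mathrm{Bad}(t,h_t)$ creates a false claim of rank $i-1$. This happens in fewer than $R$ rounds. ∎

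We also need a standard concatenated code.

**Lemma 3.** *If $q\ge2$ and $M\ge q^4n^2$ are powers of two, there is a map $\{0,1\}^n\to[q]^M$, computable in time polynomial in $M$, under which any two distinct inputs agree in at most $2M/q$ places.*

*Proof.* Take an extension $\mathbb K$ of $\mathbb F_q$ with $qn\le|\mathbb K|<q^2n$. At place $(a,b)\in\mathbb K^2$, encode $h$ by $\mathrm{Tr}_{\mathbb K/\mathbb F_q}(b\sum_ih_ia^{i-1})$. Two inputs agree on a fraction at most $n/|\mathbb K|+1/q$ of the places. Repeat the word $M/|\mathbb K|^2$ times. ∎

We now define a phase. Each element will carry one symbol of an encoded history for each of $D$ protocols. Occasionally it fires, and the place where it fires serves as a challenge.

**Constants.** Fix an integer $d\ge3$, a number $\delta\in(0,1)$, and a finite set $\Theta$ of *tags*. Tags play no role until Section 4. Let $\gamma$ be a power of $\frac12$ with $\gamma\le\delta/(2d^2+10)$, and put

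$$D=\lceil2d^2/\delta\rceil,\qquad\Lambda=2/\gamma^5,\qquad L=2/\gamma^2,\qquad H_0=\Lambda^D|\Theta|.$$

Let $q_D\ge4H_0/\gamma^3$ be a power of two, and let $q_\ell=q_{\ell+1}^2$ for $\ell<D$. Then $q_{\ell+1}\cdots q_D=q_\ell/q_D$. Put $H=q_1\cdots q_DH_0$.

**Cells.** Start from any integer $T_1\ge N^2/\gamma$. For $\ell=1,\dots,D$, *protocol $\ell$* is that of Lemma 2, with $T_\ell$ rounds over the field of size $M_\ell$, and $T_{\ell+1}=T_\ell M_\ell$. Here $M_\ell$ is the least power of two such that

$$M_\ell\ge4N^5T_\ell\Lambda LH/\gamma\tag{1}$$

and Lemma 3 gives a code $\mathrm{Enc}_\ell$ from histories of protocol $\ell$ to $[q_\ell]^{M_\ell}$. The length of a history depends only polylogarithmically on $M_\ell$, so $T_{D+1}$ is polynomial in $T_1$.

Let $P$ be any multiple of $T_{D+1}$, and call the members of $[P]$ *positions*. For each $\ell\le D+1$, divide $[P]$ into $T_\ell$ equal intervals, the *cells* of level $\ell$. For $\ell\le D$, identify these cells with the rounds of protocol $\ell$, and the $M_\ell$ subcells of each cell with the possible challenges. Position $\tau$ lies in cell $t_\ell(\tau)$ and in its subcell $r_\ell(\tau)$.

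**Elements.** There is an element for every tuple $(\tau,a,s,\beta)$ with

$$\tau\in[P],\qquad a\in[q_1]\times\dots\times[q_D],\qquad s\in[\Lambda]^D,\qquad\beta\in\Theta.$$

Thus each position has $H$ elements. An element *fires at level $\ell$* if its outcome is at least $D+1-\ell$, and we give this event probability $p_\ell=\Lambda T_\ell/P$. This defines a distribution because $p_1<\dots<p_D\le1$.

A *slot* is a triple $(\ell,t,s)$ with $\ell\in[D]$, $t\in[T_\ell]$ and $s\in[\Lambda]$. The probability measure $\mu$ gives it weight $1/(D\Lambda T_\ell)$. A chosen element that fires at level $\ell$ *occupies* the slot $(\ell,t_\ell(\tau),s_\ell)$, with *record* $(r_\ell(\tau),a_1,\dots,a_\ell)$. A slot may have several occupants.

**Certificates.** A *certificate* $x=(x_1,\dots,x_D)$ consists of an accepted transcript for each protocol. Let $a^x_\ell(\tau)$ be the symbol at place $r_\ell(\tau)$ of $\mathrm{Enc}_\ell(h)$, where $h$ is the history of $x_\ell$ at round $t_\ell(\tau)$. This function is constant on cells of level $\ell+1$. The certificate prescribes the record

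$$\rho_x(\ell,t,s)=(r,a_1^x(\tau),\dots,a_\ell^x(\tau)),$$

where $r$ is challenge $s$ of round $t$ in $x_\ell$, and $\tau$ is any position in subcell $r$ of cell $t$. A slot is *matched* if some occupant has the prescribed record. Let $\mathrm{match}(x)$ be the $\mu$-measure of the matched slots at the end of a run. Slots, records and certificates do not depend on $P$.

**Theorem 4.** *(a) Suppose $\psi$ is true, and assign a tag to each position. Some policy chooses one element per position, with the assigned tag, and ends with a certificate $x$ such that $\mathrm E[\mathrm{match}(x)]\ge1-\delta$.*

*(b) Consider a policy that chooses at most $d^2P$ elements. If $\psi$ is false, or if the policy is non-adaptive, then $\mathrm E[\max_x\mathrm{match}(x)]\le\delta$.*

In (b) the elements may be chosen in any order, and the certificate is selected after all outcomes are known. An empty maximum is zero.

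*Proof.* For (a), visit the positions in increasing order. On entering a cell of level $\ell$, compute the honest message for that round of protocol $\ell$. Within the cell, take $a_\ell$ from the encoding of the resulting history. Let $s_\ell$ be one more than the number of level-$\ell$ firings so far in the cell, capped at $\Lambda$. On leaving the cell, use the subcells of its first $\Lambda$ firings as the challenges, padding with zeros if necessary.

All $D$ transcripts are accepted. The number $Y$ of firings in a cell has mean $\Lambda$ and variance at most $\Lambda$, and $\min(Y,\Lambda)$ of the cell's slots are matched. Hence $\mathrm E[\mathrm{match}(x)]\ge1-\Lambda^{-1/2}\ge1-\delta$.

For (b), we may assume that the policy is deterministic, and that a non-adaptive policy takes its elements in a fixed order. Fix a level $\ell$. Write $T=T_\ell$, $w=P/T$ and $p=p_\ell=\Lambda/w$. Cells and firings now refer to this level. The first $w/\gamma$ elements chosen in a cell are *counted*, and the cell is *crowded* if more are chosen. At most $d^2\gamma T$ cells are crowded.

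*Step 1: few histories receive substantial support.* A *candidate* for a cell is a pair $c=(\bar a,h)$, where $\bar a$ is a value of the prefix $(a_1,\dots,a_{\ell-1})$ and $h$ is an input to $\mathrm{Enc}_\ell$. An element of the cell *supports* $c$ if it has prefix $\bar a$ and $a_\ell=\mathrm{Enc}_\ell(h)_{r_\ell(\tau)}$. A candidate becomes *live* once $\gamma w$ counted elements support it.

Candidates with different prefixes have no common supporters. By Lemma 3, two distinct candidates with the same prefix have at most

$$\frac{2w}{q_\ell}\cdot\frac{q_\ell}{q_D}H_0\le\frac{\gamma^3w}{2}$$

common supporters. If $L$ candidates became live, the cell would contain at least $L\gamma w-\binom L2\gamma^3w/2>w/\gamma$ counted elements. So fewer than $L$ candidates ever become live in a cell.

*Step 2: firing counts are close to their means.* In a fixed cell $t$, let $J_{\bar a}$ be the set of counted elements with prefix $\bar a$. Let $J_c$ be the set of counted supporters of $c$ that are chosen after $c$ became live. For a set $J$ of either kind, let $Z(J)$ be the number of its members that fire, minus $p|J|$.

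Whether a chosen element joins $J$ is determined before its outcome is revealed. Thus $Z(J)$ is a sum of martingale differences, and $\mathrm E[Z(J)^2]\le p\,\mathrm E|J|$. By Step 1, a counted element belongs to at most $L$ of these sets. For $Z_t=\max_J|Z(J)|$ we obtain

$$\mathrm E[Z_t]\le\Big(\sum_J\mathrm E[Z(J)^2]\Big)^{1/2}\le\sqrt{pLw/\gamma}=\gamma\Lambda.\tag{2}$$

*Step 3: useful challenges are rare.* We call certain counted elements of cell $t$ *exposed*.

- If $\psi$ is false, an element is exposed if its subcell lies in $\mathrm{Bad}(t,h)$ for a candidate $(\bar a,h)$ of cell $t$ that is already live when the element is chosen.
- Otherwise the policy is non-adaptive, so the candidates that ever become live are known in advance. An element is exposed if its subcell appears as a round-$t$ challenge in the history of such a candidate of some cell $t'>t$.

In both cases exposure is determined before the element's outcome is revealed, and the exposed elements lie in at most $4N^5T\Lambda L$ subcells. A subcell has $Hw/M_\ell$ elements, so by (1) at most $\gamma w$ elements of the cell are exposed. The number $Y_t$ of those that fire satisfies

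$$\mathrm E[Y_t]\le\gamma\Lambda.\tag{3}$$

*Step 4: each element is charged to one level.* Fix a run and a certificate $x$. For $0\le i\le D$, let $K_i$ be the set of chosen elements with $a_j=a_j^x(\tau)$ for all $j\le i$. In cell $t$, the certificate determines a candidate $c_t=(\bar a_t,h_t)$.

Apart from at most $N^2$ *exceptional* cells, every member of $J_{c_t}$ whose subcell is a round-$t$ challenge of $x_\ell$ is exposed. If $\psi$ is false, this follows from Lemma 2(b). In the other case, the only exception is the last cell $t^*$ for which $c_{t^*}$ becomes live, if there is one. Indeed, $h_{t^*}$ contains all earlier challenges, and $J_{c_t}$ is empty for $t>t^*$.

Consider a cell that is neither crowded nor exceptional. Distinct matched slots in it have distinct matching occupants. Each of these fires, and is either exposed or in $J_{\bar a_t}\setminus J_{c_t}$. Let $n_t$ be the number of members of $K_{\ell-1}\setminus K_\ell$ in the cell. Then $J_{c_t}\subseteq J_{\bar a_t}$ and $|J_{\bar a_t}\setminus J_{c_t}|\le n_t+\gamma w$. The number of matched slots in the cell is therefore at most

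$$pn_t+\gamma\Lambda+2Z_t+Y_t.$$

Every other cell has at most $\Lambda$ matched slots. Hence the matched fraction of level $\ell$ is at most

$$\frac{|K_{\ell-1}\setminus K_\ell|}{P}+\gamma+d^2\gamma+\frac{N^2}{T}+\frac1{\Lambda T}\sum_t(2Z_t+Y_t).$$

The last term does not depend on $x$, and has expectation at most $3\gamma$ by (2) and (3). For every $x$, the first terms sum over $\ell$ to at most $|K_0|/P\le d^2$. Averaging over the levels gives

$$\mathrm E[\max_x\mathrm{match}(x)]\le\frac{d^2}D+(d^2+5)\gamma\le\delta.\qquad∎$$

## 4 Hardness of Approximation: A Threshold of 1 − 1/e

We can now state the main result. Its last part allows the policy a different budget.

**Theorem 5.** *For every $\epsilon>0$ there is a polynomial-time map from quantified Boolean formulas $\psi$ to instances of stochastic maximum $k$-cover, with $D$ depending only on $\epsilon$, such that:*

1. *The best non-adaptive value is within $\epsilon$ of $1-\frac1e$.*
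2. *If $\psi$ is true, some adaptive policy has value at least $1-\epsilon$.*
3. *If $\psi$ is false, then for every $\lambda>0$, every adaptive policy with budget $\lambda k$ has value at most $1-e^{-\lambda}+\epsilon$.*

**Corollary 6.** *Fix $\epsilon\in(0,\frac14)$ and put $\varrho=1-\frac1e+\epsilon$. The following hold for stochastic maximum $k$-cover.*

*(a) The optimal adaptive value is computable in polynomial space, and is PSPACE-hard to approximate within $\varrho$.*

*(b) It is PSPACE-hard to distinguish adaptivity gap at most $1+\epsilon$ from adaptivity gap at least $\frac e{e-1}-\epsilon$.*

*(c) If a randomized polynomial-time algorithm with an oracle $O$ runs a $\varrho$-approximate policy on every instance, then $\mathrm{PSPACE}\subseteq\mathrm{BPP}^O$.*

*(d) If every instance has a $\varrho$-approximate policy whose next choice is computed by a circuit of size polynomial in the instance, then $\mathrm{PSPACE}=\mathrm{MA}$.*

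*Proof.* Depth-first evaluation of the Bellman recursion uses polynomial space. The hardness claims in (a) and (b) follow from Theorem 5 with a sufficiently small error.

With error $\epsilon/4$, a $\varrho$-approximate policy has value at least $1-\frac1e+\frac{3\epsilon}4$ when $\psi$ is true. When $\psi$ is false, every policy has value at most $1-\frac1e+\frac\epsilon4$. A constant number of simulations distinguishes these cases, which proves (c). For (d), Merlin sends the circuit and Arthur simulates it, ending a run at any illegal choice. ∎

To prove Theorem 5 we link $d$ phases. The tags of each phase encode a proof that the records of the earlier phases come from certificates. The forest of Section 2.1 then rewards agreement between phases. The encoding rests on two published results.

**PCPs of proximity** [3, 6, 9]. For every $\eta'>0$ there are $c>0$ and a polynomial-time map from nondeterministic circuits to 3-CNF formulas, on the input bits and auxiliary bits, with two properties. Every accepted input extends to a satisfying assignment. If an input has relative distance more than $\eta'$ from every accepted input, then each extension violates at least a $c$ fraction of the clauses. (The version for deterministic circuits implies this one: repeat the input until its copies are at least as long as the witness.)

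**Concentration in parallel repetition** [18]. Fix $0<v<v'<1$, a number $\eta>0$, and a bound on the number of answers. The following holds for all sufficiently large $r$, depending only on these constants. In any two-player one-round game of value at most $v$, any pair of strategies wins more than $v'r$ of $r$ parallel copies with probability at most $\eta$.

A *decoder* for a set of words $W\subseteq\Gamma^I$ consists of finite sets $B,U,\Omega$, alphabets $A,\Sigma$, and the following data for each pair $z=(b,\omega)\in B\times\Omega$:

$$u(z)\in U,\qquad i(z)\in I,\qquad\pi_z:A\to\Sigma,\qquad\mathrm{dec}_z:\Sigma\to\Gamma.$$

We require that $u$ is onto, and that $i(z)$ is uniform when $z$ is. A *labeling* is a pair of maps $\alpha:B\to A$ and $\beta:U\to\Sigma$. It is *consistent* at $z$ if $\pi_z(\alpha(b))=\beta(u(z))$, and its *output* at $z$ is $\mathrm{dec}_z(\beta(u(z)))$. It *represents* $y$ if at every $z$ it is consistent and has output $y_{i(z)}$.

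**Lemma 7.** *Fix an alphabet $\Gamma$ with $|\Gamma|\ge2$ and $\eta\in(0,\frac1{10})$. From a nondeterministic circuit recognizing $W\subseteq\Gamma^I$ one can construct in polynomial time a decoder, with $A,\Sigma,\Omega$ depending only on $\Gamma$ and $\eta$, such that:*

*(a) Every $y\in W$ is represented by some labeling.*

*(b) Suppose sets $Y_i\subseteq\Gamma$ satisfy $\Pr_i[y_i\in Y_i]\le\eta$ for all $y\in W$. Then for every labeling, at most a $7\eta$ fraction of the pairs $z$ are consistent and have output in $Y_{i(z)}$.*

*Proof.* Write the symbols of $\Gamma$ as $0,\dots,|\Gamma|-1$ in binary, and take a PCP of proximity with $\eta'=\eta/\lceil\log_2|\Gamma|\rceil$. Regard each coordinate of $I$ as one $\Gamma$-valued variable, and each auxiliary bit as the lowest bit of its own $\Gamma$-valued variable. Each clause is then a satisfiable constraint on at most three variables.

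Put $\theta=1/\lceil6/c\rceil$. Form a list of questions in which a $\theta$ fraction are coordinates of $I$ and the rest are clauses. All coordinates appear equally often, and so do all clauses.

Consider the following game. The first player receives a random question and assigns values to its variables, satisfying the question if it is a clause. The second player receives a random one of these variables and assigns it a value. They win a clause question if they agree. They win a coordinate question $i$ if the second player's value is in $Y_i$.

The second player's strategy is an assignment. If its restriction to $I$ is within distance $\eta$ of $W$, it wins at most a $2\eta$ fraction of the coordinate questions. Otherwise the players lose with probability at least $(1-\theta)c/3\ge\theta$. So the game has value at most $v=1-\theta+2\theta\eta$. Take $r$ large enough for the concentration bound with $v'=1-\theta+3\theta\eta$.

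Let $B$ consist of the $r$-tuples of list entries whose number $m_b$ of coordinate questions satisfies $|m_b-\theta r|\le\eta\theta r$. We also take $r$ large enough that $B$ contains at least half of all tuples. An element $\omega\in\Omega=[6]^r\times[r!]$ selects, uniformly and independently, one variable from each question of $b$ and one of its $m_b$ coordinate questions. Let $u(z)$ be the tuple of selected variables, $U$ the image of $u$, and $i(z)$ the selected coordinate. By symmetry $i(z)$ is uniform.

Let $\Sigma=\Gamma^r$. Let $A=(\Gamma^3)^r$ index the legal answers of the first player, with repetitions where needed. The maps $\pi_z$ and $\mathrm{dec}_z$ are the natural restrictions. This construction does not depend on the sets $Y_i$, and (a) follows from a satisfying assignment.

For (b), extend a labeling arbitrarily to strategies for the repeated game. Conditioned on $b\in B$, they win more than $v'r$ copies with probability at most $2\eta$. Suppose they win at most $v'r$ copies and are consistent. Then they win all $r-m_b$ clause questions, so they win at most

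$$v'r-(r-m_b)\le4\theta\eta r\le5\eta m_b$$

coordinate questions. The selected coordinate question is among these with probability at most $5\eta$. ∎

**The phases.** Choose a large constant $d$ and put

$$\eta=\frac1{8d^{10}},\qquad\delta=\frac{\eta^2}{4d^2}.$$

Let $q\ge4/\eta^2$ be a power of two. For $j=1,\dots,d$ we construct a decoder $\mathcal D_j$ with sets $B_j,U_j,\Omega_j,A_j,\Sigma_j$, then phase $j$, and then a set $W_j\subseteq\Gamma_j^{I_j}$. For $j=1$ the five sets are singletons and there is nothing to decode. For $j>1$, $\mathcal D_j$ is the decoder of Lemma 7 for $W_{j-1}$.

Phase $j$ has parameters $d,\delta$ and $T_1=|B_j\times\Omega_j|N^2/\gamma$. Its tags are the members of $\Sigma_j$, together with $d^2$ *blank* tags shared by all phases. Denote its slot measure by $\mu_j$. Divide its cells of level $1$ into equal *blocks*, one for each $z\in B_j\times\Omega_j$, and say that $u(z)$ *owns* that block.

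A *seed* $\sigma$ has three independent uniform components. Given $u\in U_j$, they are used as follows.

1. A number in $[d|B_j\times\Omega_j|]$, reduced modulo the number of blocks owned by $u$, selects one of these blocks.
2. A level $\ell$, an index $s\in[\Lambda]$, and the index of a level-$D$ cell within the block select the slot $(\ell,t,s)$ whose cell $t$ contains that cell. Call it $\mathrm{slot}(u,\sigma)$.
3. A place in a $q$-ary code for the records of the phase (Lemma 3) defines a function $\mathrm{hash}_\sigma$ from records to $[q]$.

Let $S_j$ be the set of seeds, and put

$$I_j=B_j\times S_j^{\Omega_j},\qquad\Gamma_j=A_j\times[q]^{\Omega_j}.$$

For $i=(b,\boldsymbol\sigma)\in I_j$ and $\omega\in\Omega_j$, let $\bar\omega$ be the first member of $\Omega_j$ with $u(b,\bar\omega)=u(b,\omega)$. Define

$$v(i,\omega)=\mathrm{slot}(u(b,\omega),\boldsymbol\sigma(\bar\omega)),\qquad\phi_{i,\omega}=\mathrm{hash}_{\boldsymbol\sigma(\bar\omega)}.$$

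Thus a coordinate specifies a slot for every neighbor of $b$, without revealing which neighbor will be examined.

The set $W_j$ consists of all words of the form

$$y_i=\Big(\alpha(b),\ \big(\phi_{i,\omega}(\rho_x(v(i,\omega)))\big)_{\omega\in\Omega_j}\Big),\qquad i=(b,\boldsymbol\sigma).$$

Here $x$ is a certificate of phase $j$, and $(\alpha,\beta)$ is a labeling of $\mathcal D_j$ that represents some $y'\in W_{j-1}$. For $j=1$ we use the unique labeling. Guessing these objects recursively gives a nondeterministic circuit of polynomial size for $W_j$.

Finally, give all phases the same number $P$ of positions, namely the product of their values of $T_{D+1}$. The elements of the instance are those of all $d$ phases, and the budget is $k=dP$.

**The points.** A *test* is a tuple $(i_d,\omega_d,\dots,\omega_1)\in I_d\times\Omega_d\times\dots\times\Omega_1$. For $j=d,\dots,1$, write $i_j=(b_j,\boldsymbol\sigma_j)$ and set

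$$z_j=(b_j,\omega_j),\qquad v_j=v(i_j,\omega_j),\qquad\phi_j=\phi_{i_j,\omega_j},\qquad i_{j-1}=i(z_j)\ \text{ if }j>1.$$

In a uniform test, each $i_j$ is uniform and independent of $\omega_j,\dots,\omega_1$. The seed used for $v_j$ is therefore uniform and independent of $z_j$. A vertex that owns $m$ blocks equals $u(z_j)$ with probability $m/|B_j\times\Omega_j|$, and each of its blocks is then selected with probability at most $(1+1/d)/m$. Hence

$$\Pr[v_j=v]\le(1+1/d)\,\mu_j(v)\quad\text{for every slot }v.\tag{4}$$

Moreover, $\phi_j$ is independent of $v_j$, and it maps two given distinct records to the same symbol with probability at most $2/q$.

Each test has a forest whose nodes of depth $j$ form a copy of $\Sigma_j\times[q]$. A symbol $(a,(g_\omega)_\omega)\in\Gamma_j$ determines the node

$$\mathrm{node}_j(a,(g_\omega)_\omega)=(\pi_{z_j}(a),g_{\omega_j}).$$

For $j>1$, the parent of the node $(\beta,g)$ of depth $j$ is $\mathrm{node}_{j-1}(\mathrm{dec}_{z_j}(\beta))$. In addition, there is one isolated root for each blank tag. The node set $V$ is the same for all tests and has constant size.

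The set $G$ consists of one copy of $[d!]^V$ for each test. In a given test, an occupant of $v_j$ with tag $\beta\in\Sigma_j$ and record $\rho$ *names* the node $(\beta,\phi_j(\rho))$ of depth $j$. An occupant with a blank tag names the corresponding isolated root. In every test in which an element names a node $\nu$, it covers the set $E_\nu$ of Section 2.1.

A larger outcome only adds occupied slots, so the sets of each element are nested. Each phase has size polynomial in $N$ and the size of the preceding phase. Since $d$ and all alphabets are constant, the instance can be listed in polynomial time.

We record one consequence of the definitions. If $y\in W_j$ is built from $x$, $(\alpha,\beta)$ and $y'$, then in every test

$$\mathrm{node}_j(y_{i_j})=\big(\beta(u(z_j)),\,\phi_j(\rho_x(v_j))\big),\quad\text{and for }j>1\text{ its parent is }\mathrm{node}_{j-1}(y'_{i_{j-1}}).\tag{5}$$

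The next two lemmas give the lower bounds on the values.

**Lemma 8.** *If $\psi$ is true, some adaptive policy has value at least $1-2\delta$.*

*Proof.* Run the phases in order. Before phase $j$, take a labeling $(\alpha,\beta)$ that represents the word obtained from phase $j-1$, or the unique labeling if $j=1$. Assign the tag $\beta(u)$ to all positions in blocks owned by $u$, and apply Theorem 4(a). The resulting certificate and this labeling define a word $y^j\in W_j$.

By (5), the nodes $\mathrm{node}_j(y^j_{i_j})$ form a chain of length $d$ in every test. The $j$-th node is named whenever $v_j$ is matched. By (4) this fails with probability at most $2\delta$. Lemma 1 completes the proof. ∎

**Lemma 9.** *Some non-adaptive policy has value at least $1-e^{-1+1/(2d)}$.*

*Proof.* Independently at every position of every phase, choose one element with uniform $s$, a uniform blank tag, and a fixed $a$. Fix a point of $G$ at which $Z$ of the isolated roots are marked. If the cell of $v_j$ has $w$ positions, the element at each of them covers this point with probability $Z/(wd^2)$. These events are independent, and their probabilities sum to $Z/d$ over all phases. So the point is missed with probability at most $e^{-Z/d}$.

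At a uniform point, $Z$ is binomial with parameters $d^2$ and $1/d$. Therefore

$$\mathrm E[e^{-Z/d}]\le\exp\big(-d(1-e^{-1/d})\big)\le e^{-1+1/(2d)}.$$

Some fixed choice does at least as well as the average. ∎

For the upper bounds, call a run *poor* if $\max_x\mathrm{match}(x)\le\eta^2/4$ in every phase. We show that a poor run produces few chains.

**Lemma 10.** *Fix a poor run, one representative among the occupants of each occupied slot, and indices $j^-<j<j^+$. In at most an $8\eta$ fraction of the tests, the slots $v_{j^-},v_j,v_{j^+}$ have representatives that name a chain of three nodes.*

*Proof.* Such a chain contains no isolated root, so the three tags are not blank. We apply Lemma 7 to $\mathcal D_j$. Phase $j^-$ will supply the sets $Y_i$, phase $j$ the map $\beta$, and phase $j^+$ the map $\alpha$. In this proof a node counts as its own ancestor.

The data $i_{j-1},\omega_{j-1},\dots,\omega_1$ determine the map $\mathrm{node}_{j-1}$, the forest up to depth $j-1$, the slot $v_{j^-}$ and the function $\phi_{j^-}$. For $i\in I_{j-1}$ and $c\in\Gamma_{j-1}$, let $F_i(c)$ be the probability, given $i_{j-1}=i$, that $v_{j^-}$ has a representative naming the ancestor of $\mathrm{node}_{j-1}(c)$ at depth $j^-$.

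Fix $y\in W_{j-1}$. Repeated use of (5) gives a certificate $x$ of phase $j^-$ such that, in every test, the ancestor of $\mathrm{node}_{j-1}(y_{i_{j-1}})$ at depth $j^-$ has second component $\phi_{j^-}(\rho_x(v_{j^-}))$. The representative can name this node only if the slot is matched or two distinct records have the same hash. By (4),

$$\mathrm E_i[F_i(y_i)]\le2\,\mathrm{match}(x)+2/q\le\eta^2.$$

By Markov's inequality, the sets $Y_i=\{c:F_i(c)>\eta\}$ satisfy the hypothesis of Lemma 7(b).

Next let $\xi=(i_d,\omega_d,\dots,\omega_{j+1})$. This determines $i_j$, the node named by the representative of $v_{j^+}$, its ancestor $(\beta',g')$ at depth $j+1$, and the symbol $\mathrm{dec}_{z_{j+1}}(\beta')\in\Gamma_j$. Let $a(\xi)\in A_j$ be the first component of that symbol. For a slot $v$ of phase $j$, let $\mathrm{tag}(v)\in\Sigma_j$ be the tag of its representative. In both definitions, use a fixed default if the representative is missing or has a blank tag.

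Consider the two conditions

$$\pi_{z_j}(a(\xi))=\mathrm{tag}(v_j),\qquad\mathrm{dec}_{z_j}(\mathrm{tag}(v_j))\in Y_{i(z_j)}.\tag{6}$$

They depend only on $(\xi,\omega_j)$. A chain requires the first. Given any $(\xi,\omega_j)$ that violates the second, a chain has probability at most $\eta$, by the definition of $Y_i$. It remains to show that (6) holds with probability at most $7\eta$.

We construct a random labeling of $\mathcal D_j$. Draw independent uniform seeds $\sigma^*(u)$ for $u\in U_j$, and put

$$\beta(u)=\mathrm{tag}(\mathrm{slot}(u,\sigma^*(u))).$$

For each $b\in B_j$, form $\boldsymbol\sigma_b\in S_j^{\Omega_j}$ by setting $\boldsymbol\sigma_b(\bar\omega)=\sigma^*(u(b,\omega))$ for all $\omega$ and drawing the other entries afresh. Distinct values of $\bar\omega$ correspond to distinct vertices, so $\boldsymbol\sigma_b$ is uniform. Draw $\xi_b$ from the law of $\xi$ given $i_j=(b,\boldsymbol\sigma_b)$, and put $\alpha(b)=a(\xi_b)$.

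For an independent uniform $z=(b,\omega)$, the pair $(\xi_b,\omega)$ has the law of $(\xi,\omega_j)$, and the slot $v_j$ that it determines has $\mathrm{tag}(v_j)=\beta(u(z))$. The probability of (6) thus equals the expected fraction of pairs $z$ that are consistent with output in $Y_{i(z)}$. By Lemma 7(b) this is at most $7\eta$. ∎

It remains to combine these lemmas.

*Proof.* [**Theorem 5**]. We may assume $\epsilon<1/e$. For large $d$, Lemma 8 gives part 2, and Lemma 9 gives the lower bound in part 1. Part 3 is trivial for $\lambda>\ln(1/\epsilon)$.

So let $\lambda\le\ln(1/\epsilon)\le d$, and consider a policy with budget $\lambda k\le d^2P$. Suppose that $\psi$ is false or that the policy is non-adaptive. Fixing the outcomes of all other phases turns it into a policy for a single phase, to which Theorem 4(b) applies. By Markov's inequality and a union bound, the run is poor except with probability $4d\delta/\eta^2=1/d$.

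Draw a uniform test independently of the run, and let $Y$ be the total number of occupants of $v_1,\dots,v_d$. For each chosen element, the slots it occupies have expected total weight

$$\sum_{\ell=1}^D\frac{p_\ell}{D\Lambda T_\ell}=\frac1P.$$

By (4), $\mathrm E[Y]\le(1+1/d)\lambda k/P=\lambda(d+1)$. In particular, $\Pr[Y>d^2]\le2\lambda/d$.

Now fix a poor run, and choose the representatives independently and uniformly. Suppose that a test has $Y\le d^2$ and that its named nodes contain a chain of three. Three occupants naming that chain all become representatives with probability at least $d^{-6}$. By Lemma 10 and a union bound over triples of phases, the fraction of such tests is at most $d^6\cdot d^3\cdot8\eta=1/d$.

Altogether, the named nodes contain a chain of three with probability at most $(2\lambda+2)/d$. In all other cases Lemma 1 applies. By Jensen's inequality, the value of the policy is at most

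$$\mathrm E\Big[1-\Big(1-\frac1{d-1}\Big)^Y\Big]+\frac{2\lambda+2}d\le1-\Big(1-\frac1{d-1}\Big)^{\lambda(d+1)}+\frac{2\lambda+2}d.$$

As $d$ grows, the right side tends to $1-e^{-\lambda}$, uniformly for $\lambda\le\ln(1/\epsilon)$. This proves part 3. With $\lambda=1$ it also proves the upper bound in part 1. ∎
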